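# A Short Proof of the Characterization of Fairness Measures with Power Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan, Kao, Chiang and Sabharwal showed that five axioms, with a power function as generator and powers of the block totals as weights, determine an explicit family of fairness measures. Their proof uses Erdős's theorem on additive functions, rational approximation, and a comparison of two three-user formulas. We replace these steps by one exchange of two blocks with equal totals. Once a vanishing solution is excluded, the formula follows from the homogeneity and partition axioms alone, and monotonicity only selects its sign. For a general generator, with the same weights and with continuity, the exchange also gives their uniqueness theorem and their growth law. Uniqueness requires the weight exponent and the value at $(1,1)$ to be fixed. The growth law requires a nonzero weight exponent, which strict monotonicity guarantees.

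## I. Characterizing Fairness

Why should the fairness of an allocation $\mathbf x=(x_1,\dots,x_n)$ be computed from a *sum of powers*?

Jain's index [2] and the $\alpha$-fair utilities with $\alpha\ne1$ [3] are both built from such sums. Lan, Kao, Chiang and Sabharwal [1] explain this by five axioms. One of them computes the fairness of a system from that of two subsystems, using a weighted mean. Their main result [1, Theorem 4] says that, for the power mean of order $\beta$, the axioms leave only the measures

$$
f(\mathbf x)=\pm\left[\sum_{i=1}^n\left(\frac{x_i}{\sum_j x_j}\right)^{1-\beta r}\right]^{1/\beta}.
$$

The proof in [1] works upward from equal allocations. It finds their fairness through a theorem of Erdős [4], deduces a two-user formula at rational points, and extends it by continuity. It then expands the three-user measure in two ways to constrain the exponents. An induction on the number of users and a separate verification of the partition axiom complete the argument.

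Can the formula be read directly from the partition axiom? We show that it can. After a substitution, the axiom says that a quantity $G$ is additive over blocks of users, up to an unknown factor. Exchanging two blocks with equal totals shows that this factor is $1$ unless $f$ is constant. Hence $G$ is a sum over individual users, which is the desired formula. The argument uses no limit, no number theory and no symmetry assumption.

Section II fixes the axioms, and Section III states the main theorem. Section IV applies the same exchange to general generators, which are the subject of Theorems 1 and 2 of [1]. Earlier work is discussed in Section V, and Section VI concludes. Proofs are collected in the Appendix and rely on no cited result. **Parts A and B of the Appendix are the entire proof of the main theorem.** Table I lists the notation.

| Symbol | Meaning |
|---|---|
| $\mathbf x,\mathbf y$ | Allocations, also called blocks |
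| $(\mathbf x,\mathbf y)$ | Concatenation; a scalar is a one-user block |
| $w(\mathbf x)$ | Total resource $\sum_i x_i$ |
| $\mathbf 1_n$ | One unit for each of $n$ users |
| $f,\ \sigma$ | Fairness measure and its sign |
| $g,\ \beta$ | Generator, and its exponent when $g(y)=y^\beta$ |
| $\rho,\ r$ | Weight exponent and growth exponent |

*Table I. Notation.*

## II. Axioms

An allocation is a nonempty finite vector of positive numbers, and $f$ is a real function on allocations. Fix a real number $\rho$ and a *generator* $g$, which is a continuous, strictly monotone function on an interval containing the values of $|f|$. The axioms of [1], with the weights adopted there, are as follows.

1. *Continuity.* For each number of users, $f$ is continuous.

2. *Homogeneity.* We have $f(t\mathbf x)=f(\mathbf x)$ for $t>0$, and $|f|=1$ on one-user allocations.

3. *Asymptotic Saturation.* The ratio $f(\mathbf 1_{n+1})/f(\mathbf 1_n)$ tends to $1$.

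4. *Irrelevance of Partition.* If $w(\mathbf x)=a$ and $w(\mathbf y)=b$, then
$$
f(\mathbf x,\mathbf y)=f(a,b)\cdot g^{-1}\!\left(\frac{a^\rho g(|f(\mathbf x)|)+b^\rho g(|f(\mathbf y)|)}{a^\rho+b^\rho}\right). \tag{1}
$$

5. *Monotonicity.* The value $f(\theta,1-\theta)$ does not decrease as $|1-2\theta|$ decreases. We say that the axiom holds *strictly* if the value increases.

Two conventions deserve comment.

*Signs.* Negative measures enter [1] through the generator $|y|^\beta$, and we have written this absolute value into (1). If the bars in (1) are omitted, Axioms 1–4 force $f\ge0$ (Appendix E), so that reading is covered too. The axioms as written leave the sign of the one-user value free. Like the formulas of [1], we give it the sign of $f(1,1)$ whenever $f(1,1)\ne0$.

*Zero entries.* A continuous measure on non-negative vectors is determined by its restriction to positive vectors, so our classification applies to it. For $\rho\ge0$, formula (2) below and its verification also hold for blocks with zero entries and positive total, with $0^0=1$. For $\rho<0<\beta$, the formula is unbounded near such vectors, and they have to be left out.

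**Lemma 1** (*Constant sign.*) If $f$ satisfies Axioms 2 and 4, then $\operatorname{sign}f(\mathbf x)=\operatorname{sign}f(1,1)$ for every allocation with at least two users.

In particular, Axiom 3 forces $f(1,1)\ne0$, since its ratios would otherwise be undefined. The theorems below assume only this consequence of Axiom 3.

## III. The Family Generated by Power Functions

### A. Determining the Family

**Theorem 1** (*Existence and uniqueness for power generators.*) Let $g(y)=y^\beta$ with $\beta\ne0$, let $\rho\in\mathbb R$, and put $r=(1-\rho)/\beta$.

(i) A function $f$ with $f(1,1)\neq0$ satisfies Axioms 2 and 4 if and only if, for some $\sigma\in\{1,-1\}$, either $f\equiv\sigma$ or

$$
f(\mathbf x)=\sigma\left[\sum_{i=1}^n\left(\frac{x_i}{w(\mathbf x)}\right)^{1-\beta r}\right]^{1/\beta}. \tag{2}
$$

(ii) All these functions satisfy Axioms 1 and 3, and (2) gives $f(\mathbf 1_n)=n^rf(1)$.

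(iii) If $\rho r\ne0$, then (2) satisfies Axiom 5 exactly when $\sigma=\operatorname{sign}(\rho r)$, and it then does so strictly. The constants, and (2) with $\rho r=0$, satisfy Axiom 5 but not strictly.

By Lemma 1, the theorem lists every solution of Axioms 1–5 with a power generator.

The idea of the proof is shown in Table II. Take blocks $\mathbf x$ and $\mathbf y$ with the same total $a$ but different fairness, and append one user holding $b$. One way of cutting this allocation treats $\mathbf x$ and $\mathbf y$ alike. The other treats them alike only if $f(a,b)$ has the value given by (2).

| Cut | Block totals | Roles of $\mathbf x$ and $\mathbf y$ |
|---|---|---|
| $(\mathbf x,\mathbf y)$ and $b$ | $2a$ and $b$ | Symmetric |
| $\mathbf x$ and $(\mathbf y,b)$ | $a$ and $a+b$ | Only $\mathbf y$ meets the factor $f(a,b)$ |

*Table II. Two cuts of the allocation $(\mathbf x,\mathbf y,b)$.*

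### B. Implications

For $r>0$, the sign in (iii) is $\operatorname{sign}(1-\beta r)$, and we obtain the two formulas of [1, Theorem 4]. The constants are the case $r=0$ of those formulas.

For $r<0$, the signs printed in [1] must be reversed. For example, $\beta=1$ and $r=-1$ give $\sigma\left(\theta^2+(1-\theta)^2\right)$ for two users, and Axiom 5 requires $\sigma=-1$.

The applications in [1] take $r=1$ and are unaffected. There $\beta=-1$ gives $n$ times Jain's index, and $\beta=\alpha>0$ with $\alpha\ne1$ gives the fairness factor of the $\alpha$-fair utility.

## IV. Application: General Generators

We now let $g$ be arbitrary. Write $p_i=x_i/w(\mathbf x)$, and for $\rho\neq1$ define

$$
T_\rho(\mathbf x)=\frac{\sum_i p_i^\rho-1}{1-\rho},\qquad 
D_\rho(\mathbf x)=\Big(\sum_i p_i^\rho\Big)^{1/(1-\rho)}.
$$

For $\rho=1$, put $T_1=-\sum_i p_i\log p_i$ and $D_1=e^{T_1}$. The quantities $D_\rho$ are Hill's diversity numbers [5].

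**Theorem 2** (*Uniqueness.*) If $f$ satisfies Axioms 1, 2 and 4 and $f(1,1)\ne0$, then there is a constant $C$ such that

$$
g(|f(\mathbf x)|)=g(1)+C\,T_\rho(\mathbf x). \tag{3}
$$

Hence $f$ is determined by $g$, $\rho$ and $f(1,1)$.

The statement of [1, Theorem 2] mentions only $g$, but its proof also holds the weights, the sign and the growth exponent fixed. Theorem 1 shows that $g$ alone does not determine $f$.

**Theorem 3** (*Growth law.*) Under the hypotheses of Theorem 2, suppose that $\rho\ne0$, and write $f(1,1)=\sigma2^r$ with $\sigma=\pm1$. Then $f=\sigma D_\rho^{\,r}$. In particular, $f(\mathbf 1_n)=n^rf(1)$.

If $\rho=0$, then $T_0=n-1$, so by (3) fairness depends only on the number of users. Thus $\rho\ne0$ is automatic when Axiom 5 holds strictly. Under that reading, Theorems 1 and 3 give both assertions of [1, Theorem 1].

Under the weak reading, the restriction is necessary. The function

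$$
\psi(t)=t\exp\!\big(\tfrac1{10}\sin(2\pi\log_2t)\big)
$$

is strictly increasing, with $\psi(1)=1$ and $\psi(2t)=2\psi(t)$. Take $\rho=0$, $g=\psi^{-1}$ and $f(x_1,\dots,x_n)=\psi(n)$. Then (1) is the true identity $\psi(m+n)=2\psi\big(\frac{m+n}2\big)$, and the other four axioms hold as well. Yet $f(\mathbf 1_2)=2$ and $f(\mathbf 1_3)\ne3$. The proof in [1] misses this example because it applies Axiom 4 to many blocks at once. We use the axiom only for two blocks, as stated.

## V. Related Axiomatic Theories

The axioms and the family (2) are due to [1]. So is the idea of comparing two cuts of a triple, which is used there after the two-user formula has been found. Here the first two members of the triple are whole blocks. Their fairness can differ while their totals agree, and this lets the comparison produce the formula.

The closest arguments in spirit concern the entropies $T_\rho$ with $\rho\ne1$. Daróczy [6] characterized them by a recursion. Leinster [7, Theorem 3.1] gave a proof of a few lines, free of regularity assumptions, by exchanging the factors of a product distribution. Both assume a form of symmetry and an additive rule whose coefficients are known in advance. In (1), the unknown $f(a,b)$ multiplies the mean, and no symmetry is assumed.

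In Section IV, our contribution is the reduction of (1) to an additive chain rule. The solution of that rule is classical: it is due to Faddeev [8] for $\rho=1$ and to Daróczy [6] otherwise. We include a proof, using the homogeneous form of the rule found in Sobieszek [9]. The step for $\rho\ne1$ is Leinster's argument. The step for $\rho=1$ adapts the logarithmic growth estimate familiar from elementary proofs of Erdős's theorem, such as Rényi's [10]. The passage through rational allocations and the squeeze between powers of two go back to Shannon [11].

Lan and Chiang [12] later presented a unique family for a revised system of five axioms, so we claim no priority for the conclusion that other generators give no new measures. Wei [13] examines a variant of the partition axiom and points out that power weights had not been derived from it. Our results concern the axioms of [1], where those weights are assumed.

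## VI. Concluding Remarks

For a power generator, the sum of powers is an algebraic consequence of homogeneity and partition. Once the vanishing solution is discarded, continuity and saturation follow from these two axioms, and monotonicity decides only which direction counts as fairer. We have assumed throughout that the weights are powers of the block totals. Weights that depend on the internal structure of a block would need a different argument.

## Appendix

### A. Proof of Lemma 1

A mean with positive weights of $1$ and a non-negative number is positive. So if one of the two blocks in (1) is a single user, the whole allocation has the same sign as the pair of block totals. In particular,

$$
\operatorname{sign}f(a+b,c)=\operatorname{sign}f(a,b,c)=\operatorname{sign}f(a,b+c).
$$

Any two distinct pairs with total $1$ can be written as $(a+b,c)$ and $(a,b+c)$. By Axiom 2, all pairs therefore have the same sign. Cutting off the last user extends this to longer allocations. ∎

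### B. Proof of Theorem 1

(i) By Lemma 1 and our sign convention, we need only consider functions $f$ that satisfy Axiom 2 and have a constant sign $\sigma=\pm1$. Put

$$
G(\mathbf x)=w(\mathbf x)^\rho\,|f(\mathbf x)|^\beta,\qquad K(a,b)=\frac{G(a,b)}{a^\rho+b^\rho}>0.
$$

For a single user, $G(a)=a^\rho$. Take absolute values in (1), raise to the power $\beta$, and multiply by $(a+b)^\rho$. This shows that Axiom 4 is equivalent to

$$
G(\mathbf x,\mathbf y)=K\big(w(\mathbf x),w(\mathbf y)\big)\,\big[G(\mathbf x)+G(\mathbf y)\big]. \tag{4}
$$

Suppose that (4) holds and $f$ is not constant, and fix $a,b>0$. By Axiom 2, we can rescale two allocations of different fairness to obtain $\mathbf x$ and $\mathbf y$, both of total $a$, with $G(\mathbf x)\ne G(\mathbf y)$. The two cuts in Table II give

$$
\begin{aligned}
G(\mathbf x,\mathbf y,b)&=K(2a,b)\,\Big[K(a,a)\big(G(\mathbf x)+G(\mathbf y)\big)+b^\rho\Big]\\
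&=K(a,a+b)\,\Big[G(\mathbf x)+K(a,b)\big(G(\mathbf y)+b^\rho\big)\Big].
\end{aligned}
$$

The first line shows that $G(\mathbf x,\mathbf y,b)=G(\mathbf y,\mathbf x,b)$. Computing the difference of these two values from the second line, we get

$$
0=K(a,a+b)\,\big[1-K(a,b)\big]\,\big[G(\mathbf x)-G(\mathbf y)\big].
$$

Hence $K(a,b)=1$ for all $a,b$. By (4), $G$ is additive over blocks, so $G(\mathbf x)=\sum_i x_i^\rho$ for every allocation. Since $\rho=1-\beta r$, this is (2).

Conversely, (2) satisfies Axiom 2 and gives $G(\mathbf x)=\sum_i x_i^\rho$ and $K=1$, so (4) holds. The constants $\pm1$ plainly satisfy Axioms 2 and 4.

(ii) Continuity is clear. Formula (2) gives $f(\mathbf 1_n)=\sigma n^r$ and the constants give $f(\mathbf 1_n)=\sigma$, so Axiom 3 holds.

(iii) For (2), the function $f(\theta,1-\theta)$ is symmetric about $\theta=\frac12$, with derivative

$$
\frac{\sigma\rho}{\beta}\,\big[\theta^\rho+(1-\theta)^\rho\big]^{1/\beta-1}\,\big[\theta^{\rho-1}-(1-\theta)^{\rho-1}\big].
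$$

For $\theta<\frac12$, the last bracket has the sign of $1-\rho=\beta r$. The derivative therefore has the sign of $\sigma\rho r$. This proves the claims about (2), and the claim about constants is immediate. ∎

### C. Proof of Theorem 2

By Lemma 1, we may replace $f$ by $|f|$ and assume $f>0$. Subtracting a constant from $g$ does not change (1), so we assume $g(1)=0$. Put $H(\mathbf x)=w(\mathbf x)^\rho g(f(\mathbf x))$, which vanishes on single users. By (1), once the two block totals are fixed, the numbers $f(\mathbf x,\mathbf y)$ and $H(\mathbf x)+H(\mathbf y)$ determine each other.

*The exchange.* Let $w(\mathbf x)=a$ and $w(\mathbf y)=b$. Then $f(\mathbf x,a)=f(a,\mathbf x)$, so cutting before $\mathbf y$ gives $f(\mathbf x,a,\mathbf y)=f(a,\mathbf x,\mathbf y)$. Now cut these two allocations after their first blocks. The totals are $a$ and $a+b$ in both cases, so

$$
H(\mathbf x)+H(a,\mathbf y)=H(\mathbf x,\mathbf y).
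$$

In the same way $f(a,\mathbf y,b)=f(a,b,\mathbf y)$, and cutting before the last blocks gives $H(a,\mathbf y)=H(a,b)+H(\mathbf y)$. Thus $H(\mathbf x,\mathbf y)=H(a,b)+H(\mathbf x)+H(\mathbf y)$. By induction on $k$, we obtain the chain rule

$$
H(\mathbf x^1,\dots,\mathbf x^k)=H\big(w(\mathbf x^1),\dots,w(\mathbf x^k)\big)+\sum_{i=1}^kH(\mathbf x^i). \tag{5}
$$

*Solving the chain rule.* We have $w(\mathbf x)^\rho T_\rho(\mathbf x)=\sum_i\varphi(x_i)-\varphi(w(\mathbf x))$, where $\varphi(t)=t^\rho/(1-\rho)$ for $\rho\ne1$ and $\varphi(t)=-t\log t$ for $\rho=1$. So $w^\rho T_\rho$ also satisfies (5). Since $T_\rho(1,1)>0$, we can choose $C$ so that $E=H-Cw^\rho T_\rho$ vanishes at $(1,1)$. The function $E$ is continuous, is homogeneous of degree $\rho$, and satisfies (5).

Put $e_n=E(\mathbf 1_n)/n^\rho$, so that $e_1=e_2=0$. Applying (5) to $m$ copies of $\mathbf 1_n$ gives

$$
e_{mn}=e_m+m^{1-\rho}e_n. \tag{6}
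$$

If $\rho\ne1$, then (6) gives both $e_{2n}=e_n$ and $e_{2n}=2^{1-\rho}e_n$. Hence $e_n=0$.

If $\rho=1$, cut $\mathbf 1_n$, for $n\ge2$, into blocks of lengths $l=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$. This gives

$$
e_n=E\Big(\frac ln,\frac mn\Big)+\frac ln\,e_l+\frac mn\,e_m.
$$

The first term tends to $E(\frac12,\frac12)=0$ as $n\to\infty$. So $B_j=\max_{n\le2^j}|e_n|$ satisfies $B_j\le B_{j-1}+o(1)$, and therefore $B_j=o(j)$. By (6), $e_{n^k}=ke_n$. Since $n^k\le2^{nk}$, we get $|e_n|\le B_{nk}/k\to0$ as $k\to\infty$. Again $e_n=0$.

In both cases, (5) with the blocks $\mathbf 1_{m_1},\dots,\mathbf 1_{m_k}$ now gives $E(m_1,\dots,m_k)=0$ for all positive integers $m_i$. By homogeneity and continuity, $E\equiv0$, which is (3). The value $f(1,1)$ determines both $C$ and the sign of $f$. ∎

### D. Proof of Theorem 3

Again assume $f>0$, and write $D=D_\rho$. Since $T_\rho$ is an increasing function of $D$, (3) gives $f=\psi(D)$ for a positive monotone function $\psi$ on the range of $D$.

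For positive $p,q$ with $p+q=1$, Axioms 2 and 4 and the definition of $D$ give

$$
f(p\mathbf x,q\mathbf x)=f(p,q)f(\mathbf x),\qquad D(p\mathbf x,q\mathbf x)=D(p,q)D(\mathbf x).
$$

By iteration, every product $t_1\cdots t_k$ of two-user values of $D$ lies in the range of $D$, and $\psi(t_1\cdots t_k)=\psi(t_1)\cdots\psi(t_k)$.

Let $J=(1,\infty)$ if $\rho>0$, and $J=[2,\infty)$ if $\rho<0$. The value $D(p,1-p)$ equals $2$ at $p=\frac12$. As $p\to0$, it tends to $1$ in the first case and to $\infty$ in the second. By continuity, every element of $J$ is a product of two-user values. Hence $\psi$ is defined and multiplicative on $J$, with $\psi(2)=2^r$.

For $t\in J$ and large $k$, put $j=\lfloor k\log_2t\rfloor$, so that $j\geq 1$ and $2^j\le t^k<2^{j+1}$. By monotonicity, $\psi(t)^k$ lies between $2^{rj}$ and $2^{r(j+1)}$. Taking $k$th roots and letting $k\to\infty$ gives $\psi(t)=t^r$.

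It remains to check that $D(\mathbf x)\in J$ when there are $n\ge2$ users. For $\rho>0$, we have $T_\rho(\mathbf x)>0$, so $D(\mathbf x)>1$. For $\rho<0$, convexity gives $\sum_ip_i^\rho\ge n^{1-\rho}$, so $D(\mathbf x)\ge n$. For one user, $f=D=1$. Thus $f=D^r$, and $D(\mathbf 1_n)=n$ gives the growth law. ∎

### E. The Partition Axiom Without Absolute Values

Suppose that Axioms 1–4 hold with the bars in (1) omitted, and with $g$ continuous and strictly monotone on an interval containing the values of $f$.

By Axiom 3, the numbers $f(\mathbf 1_n)$ have one nonzero sign for all large $n$. Applying (1) to $(\mathbf 1_m,\mathbf 1_n)$ gives $f(m,n)>0$ for all large $m,n$. Axioms 1 and 2 then give $f(1,1)>0$ and $f(a,b)\ge0$ for all $a,b$. Next, (1) gives $f(1,1)=f(1,1)f(1)$, so $f(1)=1$. Induction on the number of users in (1) shows that $f\ge0$, so the bars may be restored. ∎
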